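\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Short derivation of complete solutions to two optimization problems in tropical semifield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Krivulin, which finds the minimum values and all regular minimizers of two nonlinear functions defined by a possibly reducible matrix over a tropical semifield. We show that a single vector, obtained from two finite sums of matrix powers, attains both minima. This construction replaces the theory of eigenvectors, the solution of linear equations and the block-by-block recursions on which the original proof depends. The description of all minimizers by sparsified matrices, and its closed form, then follow for both functions from one equivalence. A numerical example shows the construction at work.
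\end{abstract}

\section{Introduction}

Algebra with idempotent addition has been used in operations research since the 1960s \cite{CG62,V63}, and is now a well-developed part of tropical mathematics \cite{B10}. In its language, many minimax problems of scheduling and decision making ask for the minimum of a simple vector expression, and it is often possible to list all minimizers by a formula.

This paper concerns the problems
\begin{equation*}
\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\qquad\qquad
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x},
\end{equation*}
known as the component and the composite problem. Here the square matrix $\bm{A}$ is fixed, and $\bm{x}$ runs over the vectors without zero entries.

Krivulin found particular solutions in \cite{K06}, and solved both problems completely in \cite{K18}. To evaluate the minima, he uses the eigenvectors of irreducible matrices, the solution of the equation $\bm{A}\bm{x}\oplus\bm{b}=\bm{x}$, and two earlier optimization results. A minimizer is assembled block by block, with two cases for the first problem and three for the second. All minimizers are then obtained by sparsification, which keeps one entry in each row of $\bm{A}$. He later carried this last step over to general two-sided inequalities \cite{K20}.

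The component problem is closely related to the supereigenvector inequality $\alpha\bm{x}\leq\bm{A}\bm{x}$. Over the real numbers, Butkovi\v{c} \cite{B16} determined the values of $\alpha$ that admit a regular solution, which amounts to finding the first minimum. Generators of the solution set were given by Wang and Wang \cite{WW14}, and by Sergeev \cite{S15}, whose strategies play the part of sparsified matrices.

Our aim is to prove the theorem of \cite{K18}, in the same generality, directly from the definitions. The main simplification is in the evaluation of the minima. We use the sum $\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1}$ even when the corresponding infinite series diverges. One such sum gives a minimizer of the component function. A second sum, which commutes with $\bm{A}$, turns this vector into a minimizer of both functions. The same commutation argument gives the lower bound in the component problem. No eigenvector is needed and no equation is solved.

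The individual devices have precedents. Combining finitely many iterates, to pass from an inequality for a power of a map to one for the map itself, is familiar from nonlinear Perron--Frobenius theory \cite{GG04}. That commuting matrices preserve each other's eigenvector cones is also standard \cite{KSS12}. The idea of sparsification is taken from \cite{S15,K18,K20}; we only condense it into one equivalence that serves both problems.

Section~\ref{S-P} fixes the notation and proves two elementary lemmas. Section~\ref{S-T} states the theorem, and Section~\ref{S-S} proves it. Section~\ref{S-C} sums up.

\section{Preliminary definitions and results}
\label{S-P}

We keep the setting and, for the most part, the notation of \cite{K18}.

\subsection{Idempotent semifield}

Let $\mathbb{X}$ be a commutative semiring with zero $\mathbb{0}$ and one $\mathbb{1}$, in which $x\oplus x=x$ for all $x$, and every non-zero element is invertible. We write $x\leq y$ when $x\oplus y=y$. Both operations preserve this order. The order is assumed linear, so that a finite sum equals its largest term. Every element is assumed to have a unique $m$th root for each integer $m\geq1$. The standard model is $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+)$.

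\subsection{Matrix and vector algebra}

Matrices are added and multiplied by the usual rules, and compared entry by entry. A vector is \emph{regular} if none of its entries is $\mathbb{0}$, and a matrix is \emph{row-regular} if none of its rows is zero. The \emph{conjugate transpose} $\bm{M}^{-}$ of a matrix or vector $\bm{M}$ results from transposing it and inverting its non-zero entries.

For every square matrix $\bm{M}$ of order $n$, we put
\begin{equation*}
\bm{M}^{\ast}=\bigoplus_{m=0}^{n-1}\bm{M}^{m},
\qquad
\Tr(\bm{M})=\bigoplus_{m=1}^{n}\tr\bm{M}^{m},
\qquad
\rho(\bm{M})=\bigoplus_{m=1}^{n}(\tr\bm{M}^{m})^{1/m},
\end{equation*}
where $\bm{M}^{0}=\bm{I}$ is the identity matrix, and $\tr$ is the sum of the diagonal entries. Contrary to custom, the notation $\bm{M}^{\ast}$ does not presuppose that $\Tr(\bm{M})\leq\mathbb{1}$. The scalar $\rho(\bm{M})$ is the \emph{spectral radius}. For $\alpha>\mathbb{0}$, the definitions give
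\begin{equation}
\Tr(\alpha^{-1}\bm{M})\leq\mathbb{1}
\quad\Longleftrightarrow\quad
\rho(\bm{M})\leq\alpha.
\label{E-Trrho}
\end{equation}

The graph of $\bm{M}$ has an arc $i\to j$ for each non-zero entry $\{\bm{M}\}_{ij}$, weighted by that entry. The weight of a walk is the product of its arc weights, and $\{\bm{M}^{m}\}_{ij}$ is the largest weight of a walk with $m$ arcs from $i$ to $j$. Since a closed walk splits into cycles with at most $n$ arcs each, $\rho(\bm{M})$ is the largest geometric mean of the arc weights along a closed walk.

As in \cite{K18}, a \emph{maximal linearly independent system} is extracted from a finite list of vectors by deleting, one at a time and for as long as possible, a vector that is a linear combination of the remaining ones. These deletions do not change the linear span.

\subsection{Reducible and irreducible matrices}

A square matrix is \emph{irreducible} if its graph is strongly connected. After the indices are renumbered, a row-regular square matrix takes the \emph{refined block-triangular normal form}
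\begin{equation}
\bm{A}
=
\begin{pmatrix}
\bm{A}_{11} & & \bm{0}\\
\vdots & \ddots & \\
\bm{A}_{s1} & \ldots & \bm{A}_{ss}
\end{pmatrix}.
\label{E-NF}
\end{equation}
Here each $\bm{A}_{ii}$ is irreducible or zero, and we write $\lambda_{i}=\rho(\bm{A}_{ii})$. In the first $r$ block rows, only the diagonal block is non-zero, and $\lambda_{1}\leq\cdots\leq\lambda_{r}$. Each of the other block rows contains a non-zero off-diagonal block.

We need two observations on the graph of $\bm{A}$. First, a closed walk stays inside one diagonal block, so the spectral radius of $\bm{A}$ is
\begin{equation*}
\lambda=\lambda_{1}\oplus\cdots\oplus\lambda_{s}.
\end{equation*}

Second, \emph{every vertex has a walk into one of the first $r$ blocks}. Indeed, from a vertex of block $i>r$ one can reach an earlier block. If $\bm{A}_{ii}$ is irreducible, one walks to an arc that leaves the block. If $\bm{A}_{ii}=\bm{0}$, row-regularity provides such an arc at once.

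\subsection{Vector inequalities}

Parts (a) and (b) of the first lemma are classical (see, e.g., \cite{B10}). Part (c) is the counterpart of (a) that needs no condition on $\Tr(\bm{M})$.

\begin{lemma}
\label{L-star}
Let $\bm{M}$ be a square matrix of order $n$.
\begin{enumerate}[(a)]
\item If $\Tr(\bm{M})\leq\mathbb{1}$, then $\bm{M}\bm{M}^{\ast}\leq\bm{M}^{\ast}$.
\item If $\bm{M}\bm{x}\leq\bm{x}$ for a regular $\bm{x}$, then $\Tr(\bm{M})\leq\mathbb{1}$ and $\bm{M}^{\ast}\bm{x}=\bm{x}$.
\item If $\{\bm{M}^{m}\}_{jj}\geq\mathbb{1}$ for some $m$ with $1\leq m\leq n$, then the $j$th column $\bm{c}$ of $\bm{M}^{\ast}$ satisfies $\bm{c}\leq\bm{M}\bm{c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sums $\bm{M}^{\ast}$ and $\bm{M}\bm{M}^{\ast}$ have the same terms, except for $\bm{I}$ in the former and $\bm{M}^{n}$ in the latter.

(a) A walk with $n$ arcs repeats a vertex, and thus contains a cycle, whose weight is at most $\mathbb{1}$. Removing the cycle shortens the walk without lowering its weight. Hence $\bm{M}^{n}\leq\bm{M}^{\ast}$.

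(b) For all $m\geq0$ we have $\bm{M}^{m}\bm{x}\leq\bm{x}$. Thus $\bm{M}^{\ast}\bm{x}=\bm{x}$, and $\{\bm{M}^{m}\}_{jj}x_{j}\leq x_{j}$, where $x_{j}$ can be cancelled.

(c) The $j$th column of $\bm{I}$ does not exceed that of $\bm{M}^{m}$.
\end{proof}

The second lemma adds an upper bound to a vector inequality, while keeping the lower bound.

\begin{lemma}
\label{L-two}
Let $\rho=\rho(\bm{M})>\mathbb{0}$, and let $\alpha\bm{y}\leq\bm{M}\bm{y}$ for a regular $\bm{y}$. Then the vector $\bm{x}=(\rho^{-1}\bm{M})^{\ast}\bm{y}$ is regular, and
\begin{equation*}
\alpha\bm{x}\leq\bm{M}\bm{x}\leq\rho\bm{x}.
\end{equation*}
In particular, $\alpha\leq\rho$.
\end{lemma}
\begin{proof}
The matrix $\bm{R}=(\rho^{-1}\bm{M})^{\ast}\geq\bm{I}$ commutes with $\bm{M}$, and $\bm{M}\bm{R}\leq\rho\bm{R}$ by \eqref{E-Trrho} and Lemma~\ref{L-star}(a). Therefore $\bm{x}=\bm{R}\bm{y}\geq\bm{y}$, and
\begin{equation*}
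\alpha\bm{R}\bm{y}\leq\bm{R}\bm{M}\bm{y}=\bm{M}\bm{R}\bm{y}\leq\rho\bm{R}\bm{y}.
\qedhere
\end{equation*}
\end{proof}

\section{Tropical optimization problems}
\label{S-T}

Let $\bm{A}=(a_{ij})$ be a matrix of order $n$ in the form \eqref{E-NF}. As in \cite{K18}, we take it to be row-regular; zero rows are treated in Section~\ref{S-R}. We seek the regular vectors $\bm{x}$ that solve the problems
\begin{align}
&\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\label{P-1}
\\
&\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}.
\label{P-2}
\end{align}

The next statement is the complete solution given by Theorems~7, 10 and 11 of \cite{K18} for problem \eqref{P-1}, and by Theorems~12, 15 and 16 for problem \eqref{P-2}.

\begin{theorem}[Krivulin]
\label{T-main}
Let $\bm{A}$ be a row-regular matrix in the form \eqref{E-NF} with $\lambda_{1}>\mathbb{0}$, and let $\mu=\lambda\oplus\lambda_{1}^{-1}$. Put
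\begin{equation*}
\theta=\lambda_{1},\ \bm{D}=\bm{0}\quad\text{for problem \eqref{P-1}};
\qquad
\theta=\mu^{-1},\ \bm{D}=\mu^{-1}\bm{A}\quad\text{for problem \eqref{P-2}}.
\end{equation*}

For each matrix $\bm{A}_{k}$ that keeps one non-zero entry from every row of $\bm{A}$ and has $\mathbb{0}$ elsewhere, define
\begin{equation*}
\bm{B}_{k}=\bm{A}_{k}^{-}(\bm{A}\oplus\theta\bm{I})\oplus\bm{D}.
\end{equation*}
Let $\mathcal{A}$ consist of the $\bm{A}_{k}$ with $\Tr(\bm{B}_{k})\leq\mathbb{1}$. Let the columns of $\bm{S}$ be a maximal linearly independent system extracted from the columns of all $\bm{B}_{k}^{\ast}$ with $\bm{A}_{k}\in\mathcal{A}$. Then, in either problem:
\begin{enumerate}[(i)]
\item The minimum is $\theta^{-1}$, and a regular $\bm{x}$ attains it if and only if
\begin{equation}
\theta\bm{x}\leq\bm{A}\bm{x},
\qquad
\bm{D}\bm{x}\leq\bm{x}.
\label{I-K}
\end{equation}
\item The regular solutions are exactly the vectors $\bm{B}_{k}^{\ast}\bm{u}$ with $\bm{A}_{k}\in\mathcal{A}$ and $\bm{u}$ regular.
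\item The regular solutions are exactly the vectors $\bm{S}\bm{v}$ with $\bm{v}$ regular.
\end{enumerate}
\end{theorem}

\section{Solution of component and composite problems}
\label{S-S}

We prove the three parts in turn, each for both problems at once.

\subsection{Evaluation of minimum values}

\begin{proof}[Proof of part (i)]
Let $\bm{x}$ be regular. Then so is $\bm{A}\bm{x}$, and comparing entries gives, for $\alpha>\mathbb{0}$,
\begin{equation}
\begin{aligned}
\bm{x}^{-}\bm{A}\bm{x}\leq\alpha
&\quad\Longleftrightarrow\quad
\alpha^{-1}\bm{A}\bm{x}\leq\bm{x},
\\
(\bm{A}\bm{x})^{-}\bm{x}\leq\alpha
&\quad\Longleftrightarrow\quad
\alpha^{-1}\bm{x}\leq\bm{A}\bm{x}.
\end{aligned}
\label{E-level}
\end{equation}

Take $\alpha=\bm{x}^{-}\bm{A}\bm{x}$ in the first line. Lemma~\ref{L-star}(b) and \eqref{E-Trrho} yield $\lambda\leq\alpha$. Now take $\alpha=(\bm{A}\bm{x})^{-}\bm{x}$ in the second line. The first block $\bm{x}_{1}$ of $\bm{x}$ satisfies $\alpha^{-1}\bm{x}_{1}\leq\bm{A}_{11}\bm{x}_{1}$, so $\alpha^{-1}\leq\lambda_{1}$ by Lemma~\ref{L-two}. Thus
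\begin{equation}
\bm{x}^{-}\bm{A}\bm{x}\geq\lambda,
\qquad
(\bm{A}\bm{x})^{-}\bm{x}\geq\lambda_{1}^{-1}.
\label{I-lower}
\end{equation}

To attain these bounds, put $\bm{C}=\lambda_{1}^{-1}\bm{A}$. Let $J$ be the set of indices $j$ such that $\{\bm{C}^{m}\}_{jj}\geq\mathbb{1}$ for some $m$ with $1\leq m\leq n$, and let $\bm{y}$ be the sum of the columns of $\bm{C}^{\ast}$ indexed by $J$. By Lemma~\ref{L-star}(c), $\lambda_{1}\bm{y}\leq\bm{A}\bm{y}$.

Each block $i\leq r$ is irreducible, and it meets $J$ because $\rho(\lambda_{1}^{-1}\bm{A}_{ii})\geq\mathbb{1}$. Hence every vertex has a walk to $J$. A shortest such walk has fewer than $n$ arcs, so $\bm{y}$ is regular. By Lemma~\ref{L-two}, the regular vector $\bm{x}=(\lambda^{-1}\bm{A})^{\ast}\bm{y}$ satisfies
\begin{equation}
\lambda_{1}\bm{x}\leq\bm{A}\bm{x}\leq\lambda\bm{x}.
\label{I-both}
\end{equation}

In view of \eqref{E-level}, this vector attains both bounds in \eqref{I-lower}. The minima are therefore $\lambda_{1}^{-1}$ and $\mu$, and \eqref{E-level} with $\alpha=\theta^{-1}$ gives \eqref{I-K}.
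\end{proof}

\begin{example}
In $\mathbb{R}_{\max,+}$, where $\mathbb{0}=-\infty$ and $\mathbb{1}=0$, the matrix $\bm{A}$ below has $\lambda_{1}=1$ and $\lambda=\mu=2$, and we find
\begin{equation*}
\bm{A}
=
\begin{pmatrix}
1 & \mathbb{0} & \mathbb{0}\\
0 & \mathbb{0} & 4\\
\mathbb{0} & 0 & \mathbb{0}
\end{pmatrix},
\qquad
\bm{C}^{\ast}
=
\bm{I}\oplus\bm{C}\oplus\bm{C}^{2}
=
\left(
\begin{array}{rrc}
0 & \mathbb{0} & \mathbb{0}\\
-1 & 2 & 3\\
-2 & -1 & 2
\end{array}
\right).
\end{equation*}

The powers of $\bm{C}$ are unbounded, which does no harm. We have $J=\{1,2,3\}$, $\bm{y}=(0,3,2)^{T}$ and $\bm{A}\bm{y}=(1,6,3)^{T}$. So $(\bm{A}\bm{y})^{-}\bm{y}=-1$ is minimal, whereas $\bm{y}^{-}\bm{A}\bm{y}=3$ is not. The second sum gives $\bm{x}=(0,4,2)^{T}$ and $\bm{A}\bm{x}=(1,6,4)^{T}$. Now $(\bm{A}\bm{x})^{-}\bm{x}=-1$ and $\bm{x}^{-}\bm{A}\bm{x}=2$, and $\bm{x}$ solves both problems.
\qed
\end{example}

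\subsection{Derivation of complete solution}

Let $K$ be the set of all vectors, regular or not, that satisfy \eqref{I-K}. By part (i), the regular solutions are the regular members of $K$.

\begin{proof}[Proof of part (ii)]
Suppose that $\bm{A}_{k}$ keeps the entries $a_{i\sigma(i)}$. The inequalities $\bm{A}_{k}^{-}\bm{z}\leq\bm{x}$ and $\bm{z}\leq\bm{A}_{k}\bm{x}$ both say that $z_{i}\leq a_{i\sigma(i)}x_{\sigma(i)}$ for all $i$. Taking $\bm{z}=\bm{A}\bm{x}\oplus\theta\bm{x}$ and using $\bm{A}_{k}\leq\bm{A}$, we obtain, for every $\bm{x}$,
\begin{equation}
\bm{B}_{k}\bm{x}\leq\bm{x}
\quad\Longleftrightarrow\quad
\bm{x}\in K\ \text{ and }\ \bm{A}_{k}\bm{x}=\bm{A}\bm{x}.
\label{E-cell}
\end{equation}

If $\bm{A}_{k}\in\mathcal{A}$, then Lemma~\ref{L-star}(a) and \eqref{E-cell} show that $\bm{B}_{k}^{\ast}\bm{u}\in K$ for every $\bm{u}$. Since $\bm{B}_{k}^{\ast}\bm{u}\geq\bm{u}$, this vector is regular whenever $\bm{u}$ is.

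Conversely, given a regular $\bm{x}\in K$, keep in each row $i$ an entry that maximizes $a_{ij}x_{j}$. These entries are non-zero, and $\bm{A}_{k}\bm{x}=\bm{A}\bm{x}$. By \eqref{E-cell} and Lemma~\ref{L-star}(b), we have $\bm{A}_{k}\in\mathcal{A}$ and $\bm{x}=\bm{B}_{k}^{\ast}\bm{x}$.
\end{proof}

\subsection{Closed-form representation of complete solution}

\begin{proof}[Proof of part (iii)]
By part (ii), a regular solution $\bm{x}$ lies in the span of the columns $\bm{s}_{j}$ of $\bm{S}$, say $\bm{x}=\bm{S}\bm{v}$. These columns are non-zero, and $(\bm{x}^{-}\bm{s}_{j})^{-1}\bm{s}_{j}\leq\bm{x}$. Hence replacing each zero entry $v_{j}$ by $(\bm{x}^{-}\bm{s}_{j})^{-1}$ makes $\bm{v}$ regular without changing $\bm{S}\bm{v}$.

Since a regular solution exists, $\bm{S}$ has no zero row, and so $\bm{S}\bm{v}$ is regular for every regular $\bm{v}$. Finally, $\bm{S}\bm{v}\in K$, because the columns of $\bm{S}$ lie in $K$ by the proof of part (ii), and \eqref{I-K} is preserved by linear combinations.
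\end{proof}

\subsection{Zero rows, eigenvalues and particular solutions}
\label{S-R}

The proof of the theorem is complete. The following remarks are not used in it, and connect it with the remaining details of the formulation in \cite{K18}.

\emph{Zero rows.} Allow $\bm{A}$ to have zero rows, and let $\bm{A}_{11},\ldots,\bm{A}_{rr}$, with $r\geq1$, still denote the non-zero diagonal blocks that are alone in their block rows. Placing $\lambda_{1}$ on the diagonal of each zero row gives a row-regular matrix with the same $\lambda_{1}$ and $\lambda$. This adds the term $\lambda_{1}^{-1}$ to $(\bm{A}\bm{x})^{-}\bm{x}$, and the term $\lambda_{1}$ to $\bm{x}^{-}\bm{A}\bm{x}$. By \eqref{I-lower} for the matrix $\bm{A}_{11}$, both terms are absorbed. Thus neither objective function changes, and Theorem~\ref{T-main} for the new matrix solves the original problems.

\emph{Eigenvalues.} In \cite{K18}, the number $\lambda_{i}$ is called the eigenvalue of $\bm{A}_{ii}$. Our lemmas confirm that the two notions agree. If $\bm{M}\neq\bm{0}$ is irreducible and $\bm{M}\bm{x}=\alpha\bm{x}$ with $\bm{x}\neq\bm{0}$, then $\bm{x}$ is proportional to the regular vector $\bm{M}^{\ast}\bm{x}$, and so $\alpha>\mathbb{0}$. Lemmas~\ref{L-star}(b) and \ref{L-two} now give $\alpha=\rho(\bm{M})$.

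\emph{Particular solutions.} The block vectors that show attainment in \cite{K18} can also be checked by Lemma~\ref{L-star}. Put
\begin{equation*}
\nu_{i}=\lambda_{1}\oplus\lambda_{i},
\qquad
\bm{M}_{i}=\nu_{i}^{-1}\bm{A}_{ii},
\qquad
\bm{b}_{i}=\nu_{i}^{-1}\bigoplus_{j<i}\bm{A}_{ij}\bm{x}_{j}.
\end{equation*}
For problem \eqref{P-2}, the blocks are $\bm{x}_{i}=\bm{M}_{i}^{\ast}\bm{b}_{i}\oplus\bm{z}_{i}$. Here $\bm{z}_{i}$ combines, with non-zero coefficients, those columns of $\bm{M}_{i}\bm{M}_{i}^{\ast}$ whose diagonal entry is $\mathbb{1}$; such columns exist exactly when $\lambda_{i}\geq\lambda_{1}$. By Lemma~\ref{L-star}(a) and (c), they are columns of $\bm{M}_{i}^{\ast}$ fixed by $\bm{M}_{i}$, and $\bm{M}_{i}^{\ast}=\bm{I}\oplus\bm{M}_{i}\bm{M}_{i}^{\ast}$. So block $i$ of $\bm{A}\bm{x}$ is $\nu_{i}(\bm{M}_{i}\bm{x}_{i}\oplus\bm{b}_{i})=\nu_{i}\bm{x}_{i}$, which implies \eqref{I-both}. For problem \eqref{P-1}, one takes $\bm{x}_{i}=\bm{z}_{i}$ instead when $\lambda_{i}\geq\lambda_{1}$, and the left inequality in \eqref{I-both} persists. Regularity follows by induction on $i$, since $\bm{M}_{i}^{\ast}$ has no zero entries if $\bm{A}_{ii}$ is irreducible, $\bm{b}_{i}\neq\bm{0}$ if $i>r$, and $\bm{b}_{i}$ is regular if $\bm{A}_{ii}=\bm{0}$.

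\section{Conclusions}
\label{S-C}

We have derived Krivulin's complete solution of the component and composite problems from two elementary lemmas on finite sums of matrix powers. The normal form serves only to identify $\lambda_{1}$ and $\lambda$, and to show that one vector is regular. The minimizer is given by a single formula for the whole matrix, and it is common to both problems. No limits are taken, so the semifield need be neither complete nor Archimedean.

The simplification concerns the proof and not the cost of computing $\bm{S}$. There can be as many as $n^{n}$ sparsified matrices, and we refer to \cite{K18,K20} for backtracking procedures that reduce their enumeration.

\end{document}
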